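# Sharp Growth-Rate Bounds for Tree-Structured Wagers

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Brian's algorithm finds the log-optimal portfolio for a finite tree of bets at given odds, with the option of holding cash. Here we ask how far the resulting growth rate is determined by the best expected return among the winning bets. For each depth of tree we find the exact range of the growth rate, given the mean logarithm of that return, and a closed-form portfolio which always reaches the lower limit. When the expected returns at different depths are independent, the best lower bound valid at all depths is an explicit trigonometric curve. We also find the best multiplicative lower bounds in both settings.

**Keywords:** Log-optimal, Kelly, exotic bets, growth rate, prophet inequality, maximal inequality.

## 1. Introduction

Suppose that a bet succeeds with probability $p$ and then pays $T$ per unit staked. Its *expected return* is $r=pT$. If $r\ge1$ and the only alternative is cash, the log-optimal gambler of Kelly [7] has growth rate $p\,\psi(1/r)+O(p^2)$ as $p\to0$, where

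$$\psi(x)=x-1-\ln x .$$

O'Brian [10] solves the portfolio problem when the bets form a tree, as the Win, Exacta and Trifecta pools on a horse race do. That paper ends with the observation that expected returns are a poor guide to which bets belong in the portfolio. We ask whether they nevertheless tell us how much the portfolio earns.

Let $G$ be the optimal growth rate. Let $R_t$ be the expected return of the bet which wins in pool $t$, that is, at depth $t$ of the tree. This is a random variable, since the winner is not known in advance. With $d$ pools, put

$$R^*=\max(1,R_1,\dots,R_d),\qquad P=E\ln R^*,\qquad H=E\,\psi(1/R^*).$$

To interpret these, imagine that the part of any ticket, or of cash, which pays on a single outcome could be bought separately at a price proportional to its probability. The optimal growth rate would then be $P$. The quantity $H$ adds up the long-shot formula above over the same single-outcome bets. Neither requires any optimisation.

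We always have $G\le P$. We determine exactly which pairs $(P,G)$ occur at each depth (Proposition 3), and the best constant in the inequality $G\ge cH$ (Proposition 5). In both cases the bound is guaranteed by a closed-form staking rule.

Much more is true when $R_1,\dots,R_d$ are independent. Then $G\ge H$ however many pools there are, just as for a single pool (Proposition 7). Moreover, the sharp lower boundary for $(P,G)$ over all depths is the curve

$$G=\omega\tan\omega+2\ln\cos\omega,\qquad P-G=1-\omega\cot\omega,\qquad 0<\omega<\pi/2$$

(Proposition 8). Table 1 lists some consequences.

| Market | $G/H$ is at least | $P-G$ is at most |
|---|---|---|
| Depth 1 (Win) | $1$ | $1/e$ |
| Depth 2 (with Exacta) | $3/4$ | $0.6225\ldots$ |
| Depth 3 (with Trifecta) | $16/25$ | $0.8199\ldots$ |
| Any depth | $1/4$ | $\ln(1+P)$ |
| Any depth, independent $R_t$ | $1$ | $1$ |

*Table 1. Best possible bounds*

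Earlier work on combined Kelly bets, such as [9, 10, 11], is mainly concerned with computing the portfolio. The closest results to ours come from two other sources.

The first is the theory of prophet inequalities [6, 8]. A stopping rule can secure $1/d$ of the expected maximum of $d$ non-negative variables, and $1/2$ if they are independent. A stopping rule on the tree selects mutually exclusive bets, so these results and the depth 1 case give only $G\ge H/d$ and $G\ge H/2$ respectively.

The second is the theory of martingale maximal inequalities. The extremal markets of Section 2 adapt a construction of Blackwell and Dubins [2] and Dubins and Gilat [5], whose comparison theorem would also yield the limiting bound $\ln(1+P)$. The constants $3/4,\ 16/25,\dots$ are the reciprocals of Cox's constants [4] in the finite-horizon Doob inequality with exponent 2. Indeed, since $\sqrt\psi$ is convex on $(0,1]$, the inequality in Proposition 5 could be deduced from his. What Section 4 adds is a fractional Kelly rule which achieves it for returns of any size. Sections 3 and 4 argue path by path, in the spirit of [1]. To our knowledge the finite-depth ranges of Section 3 and the two inequalities for independent pools are new.

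After setting up the problem we treat arbitrary trees, then independent pools, and finish with some examples.

## 2. Formulation of the Problem

We use the model of [10]. The outcomes are the leaves of a finite tree with root $0$ and depth $d\ge1$. A vertex $\alpha$ has parent $\pi(\alpha)$ and set of children $C(\alpha)$. The leaves at or below it form an event $U_\alpha$ of probability $p_\alpha>0$, and a unit bet on $U_\alpha$ pays $T_\alpha\ge0$. The root represents cash, so $T_0=1$. Put $r_\alpha=p_\alpha T_\alpha$. Then

$$G=\max\Big\{E\ln\sum_\alpha x_\alpha T_\alpha 1_{U_\alpha}\ :\ x_\alpha\ge0,\ \sum_\alpha x_\alpha=1\Big\}.$$

An outcome determines a path $\alpha_0=0,\alpha_1,\dots$ from the root. We set $R_t=r_{\alpha_t}$, with $R_t=0$ after the path ends. Thus $R_0=1$.

A *plan* is a family $X_\alpha\ge0$ which is non-decreasing along paths, is positive at the leaves, and has $X_\alpha=X_{\pi(\alpha)}$ whenever $T_\alpha=0$. Take $X_{\pi(0)}=0$. Write $X_t=X_{\alpha_t}$, held constant after the path ends, with $X_{-1}=0$ and $X=X_d$. Staking $(X_\alpha-X_{\pi(\alpha)})/T_\alpha$ on each $\alpha$ produces the payoff $X$ at cost

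$$\Gamma=\sum_\alpha\frac{X_\alpha-X_{\pi(\alpha)}}{T_\alpha}=E\sum_{t=0}^d\frac{X_t-X_{t-1}}{R_t},$$

where terms with zero numerator are omitted. Dividing the stakes by $\Gamma$ gives a portfolio. Since $\ln\Gamma\le\Gamma-1$, its growth rate satisfies

$$E\ln X-\ln\Gamma\ \ge\ EW_d,\qquad\text{where}\quad W_t=1+\ln X_t-\sum_{j=0}^t\frac{X_j-X_{j-1}}{R_j}. \tag{1}$$

Call $t$ *active* on a path if $X_t>X_{t-1}$. If $X_0>0$ then $W_t$ changes only at active times $t\geq1$, and there

$$W_t-W_{t-1}=\int_{X_{t-1}}^{X_t}\Big(\frac1x-\frac1{R_t}\Big)dx. \tag{2}$$

In particular $W_t$ is non-decreasing provided $X_t\le R_t$ at all active times.

Upper bounds come from the standard duality argument in part (a) below; compare [3].

**Proposition 1.**

(a) *If $M$ is a positive random variable with $r_\alpha E(M\mid U_\alpha)\le1$ for every $\alpha$, then $G\le-E\ln M$.*

(b) *$G\le P$.*

(c) *If with probability $\delta>0$ all of $R_1,\dots,R_d$ are at most $\rho<1$, then*
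$$G\le\max\Big(1,\frac{2\rho}{1-\rho}\Big)\frac H\delta .$$

*Proof.* The payoff $Y$ of any portfolio satisfies $E(MY)\le1$, so (a) follows from Jensen's inequality. For (b) take $M=1/R^*$.

For (c) let $B$ be the event in question and put $\eta=E(1-1/R^*)=P-H$. We have $\psi(x)\ge(1-x)^2/2$ for $x\le1$, and the reverse inequality for $x\ge1$. Since $R^*=1$ on $B$, the Cauchy–Schwarz inequality gives $\eta^2\le2(1-\delta)H$.

If $\rho(1+\eta/\delta)\le1$, then $M=1/R^*+(\eta/\delta)1_B$ has mean 1 and satisfies (a). Hence
$$G\le E\psi(M)\le H+\eta^2/(2\delta)\le H/\delta .$$
Otherwise $\eta>\delta(1-\rho)/\rho$, and (b) gives
$$G\le H+\eta\le H+\frac{\rho\,\eta^2}{(1-\rho)\delta}\le H\Big(1+\frac{2\rho}{1-\rho}\cdot\frac{1-\delta}{\delta}\Big),$$
which is at most the stated bound. □

Under the hypothesis of (c), therefore, the lower bounds in Table 1 show that $H$ determines $G$ up to a factor depending only on $\rho$ and $\delta$.

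The following construction will be used to prove sharpness. Call a tree *branching* if every vertex other than a leaf has at least two children. This holds for $d$ pools on a race with more than $d$ runners.

In a branching tree choose a longest path $\beta_0=0,\dots,\beta_d$. Given $s_1,\dots,s_d\in(0,1)$, choose positive probabilities with $p_{\beta_t}=s_1\cdots s_t$. Let $J$ be the last $t$ for which $U_{\beta_t}$ occurs. Given $m_0\ge\dots\ge m_d>0$, put $M=m_J$ and $z_t=E(M\mid J\ge t)$, so that

$$z_d=m_d,\qquad z_{t-1}=(1-s_t)m_{t-1}+s_tz_t. \tag{3}$$

Suppose that $z_0=1$, and set $T_\alpha=1/E(M1_{U_\alpha})$ for all $\alpha$. We call the result a *path market*.

Staking $p_\alpha$ on each leaf pays $1/M$, which is optimal by Proposition 1(a). The returns $r_{\beta_t}=1/z_t$ are non-decreasing in $t$, and every winning bet off the chosen path has expected return $1/m_J\le1/z_J$. Hence

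$$G=-E\ln M=E\psi(M),\qquad R^*=1/z_J. \tag{4}$$

## 3. The Range of the Growth Rate

Fix $0\le\nu<1$ and define $\theta_t=\theta_t(\nu)$ downwards from $\theta_d=1$ by

$$(1-\nu)\ln\theta_{t-1}=\ln\theta_t-\theta_t+\nu-\nu\ln\nu, \tag{5}$$

where $0\ln0=0$. For $\nu=0$ this reads $\theta_{t-1}=\theta_te^{-\theta_t}$. For $\nu>0$ it reads

$$(1-\nu)\ln\frac{\theta_{t-1}}\nu=\int_\nu^{\theta_t}\frac{1-x}{x}\,dx,$$

and when $\nu<\theta_t\le1$ the integral lies strictly between $0$ and $(1-\nu)\ln(\theta_t/\nu)$. In both cases $\nu<\theta_0<\dots<\theta_d=1$.

**Proposition 2.** *On every path, the plan $X_t=\max_{0\le j\le t}\theta_jR_j$ satisfies*
$$W_d\ge(1-\nu)\ln R^*-\psi(\theta_0).$$
*Its portfolio therefore has growth rate at least $(1-\nu)P-\psi(\theta_0)$.*

*Proof.* Time $0$ is active and $W_0=-\psi(\theta_0)$. Let $i<t$ be consecutive active times and put $q=R_i/R_t$. Then

$$\begin{aligned}
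W_t-W_i-(1-\nu)\ln\frac{R_t}{R_i}&=\ln\theta_t-\theta_t-\ln\theta_i+(\theta_iq-\nu\ln q)\\
&\ge\ln\theta_t-\theta_t-\ln\theta_i+(\nu-\nu\ln\nu+\nu\ln\theta_i)\\
&=(1-\nu)\ln(\theta_{t-1}/\theta_i)\ \ge\ 0 .
\end{aligned}$$

Equality holds throughout if $i=t-1$ and $q=\nu/\theta_{t-1}$. By induction, $W_t\ge(1-\nu)\ln R_t-\psi(\theta_0)$ at every active time.

If $t$ is not active then $\theta_tR_t\le\theta_iR_i$ for some active $i<t$, so $R_t\le R_i$. Thus $R^*$ is attained at an active time. Since $W_t$ is non-decreasing by (2), the first claim follows. The second follows from (1). □

No portfolio can guarantee more. Define

$$\Phi_d(P)=\sup_{0\le\nu<1}\big[(1-\nu)P-\psi(\theta_0(\nu))\big],\qquad\Delta_d=\psi(\theta_0(0)).$$

**Proposition 3.**

(a) *On every tree of depth $d$ we have $\Phi_d(P)\le G\le P$. On any given branching tree of depth $d$, every pair $(P,G)$ with $P>0$ which satisfies these inequalities occurs for some probabilities and odds.*

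(b) *$P-G\le\Delta_d$, and no smaller constant is valid on a branching tree of depth $d$. As $d\to\infty$, $\Delta_d=\ln d-1+o(1)$.*

(c) *$\Phi_d(P)\ge P-\ln(1+P)$, and the difference tends to $0$ as $d\to\infty$ for each fixed $P$.*

*Proof.* The inequalities in (a) and (b) follow from Propositions 1 and 2. For the converse, fix $0<\nu<1$ and put

$$z_0=1,\qquad z_t=\frac{\nu z_{t-1}}{\theta_{t-1}},\qquad m_t=\frac{z_t}{\theta_t},\qquad s_t=\frac{1-\theta_{t-1}}{1-\nu}.$$

Then $0<s_t<1$, the $m_t$ decrease, and (3) holds. In the resulting path market the plan of Proposition 2 is active exactly at times $0,\dots,J$. It pays $X=1/M$ and costs $E(MX)=1$, so $G=EW_d$. Equality holds at every step in the proof of Proposition 2. Hence $G=(1-\nu)P-\psi(\theta_0)$, which forces $G=\Phi_d(P)$. Here

$$P=\sum_{t=1}^ds_1\cdots s_t\ln(\theta_{t-1}/\nu).$$

This is continuous in $\nu$, tends to $0$ as $\nu\to1$, and tends to $\infty$ as $\nu\to0$. So the whole lower boundary is attained. Letting $\nu\to0$ in $P-G\ge\psi(\theta_0(\nu))$ shows that $\Delta_d$ is best possible.

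Now, for each $t$, multiply the odds by $(m_t/z_t)^\sigma$ at all vertices off the chosen path whose last ancestor on it is $\beta_t$. As $\sigma$ runs from 0 to 1, $R^*$ is unchanged and $G$ varies continuously. At $\sigma=1$ each leaf has expected return $R^*$, so $G=P$. This completes (a).

The iterates of $x\mapsto xe^{-x}$ from $x=1$ decrease to $0$, and their reciprocals have increments $(e^x-1)/x\to1$. So $\theta_0(0)\sim1/d$, which completes (b).

For (c) we may assume $P>0$. Taking $\nu=1/(1+P)$ and using $\psi(\theta_0)\le\psi(\nu)$ gives the inequality. For the limit, take a path market with $J$ uniform on $\{0,\dots,d\}$. Put $u_t=1-t/(d+1)$ and let $m_t$ be the average of $(1+P)u^P$ over $[u_{t+1},u_t]$. Then $z_t=u_t^P$, so the value $P_d$ of $E\ln R^*$ tends to $P$. By (4) and Jensen's inequality,

$$\Phi_d(P_d)\le G\le-\int_0^1\ln\big((1+P)u^P\big)du=P-\ln(1+P).$$

As $\Phi_d$ has Lipschitz constant 1, the limit follows. □

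## 4. Fractional Kelly Betting

We turn to bounds in terms of $H$. These are more informative when the favourable bets are long shots.

**Proposition 4.** *Suppose that $c>0$ and $0=\lambda_0<\lambda_1\le\dots\le\lambda_d\le1$ satisfy*

$$(c+\lambda_{t-1}^2)\big(c+(1-\lambda_t)^2\big)\le c\qquad(1\le t\le d). \tag{6}$$

*Then the portfolio of the plan*
$$X_t=1+\max_{0\le j\le t}\lambda_j(R_j-1)$$
*has growth rate at least $cH$. In particular the choice $\lambda_1=\dots=\lambda_d=1/2$ earns at least $H/4$ on every tree.*

*Proof.* We begin with a quadratic inequality. If $i<t$ and $0\le a\le b$, then

$$\int_{\lambda_ia}^{\lambda_tb}(b-x)\,dx\ge\frac c2(b^2-a^2). \tag{7}$$

Indeed, (7) is equivalent to $(b-\lambda_ia)^2+ca^2\ge(c+(1-\lambda_t)^2)b^2$. The minimum of the left side over real $a$ is $cb^2/(c+\lambda_i^2)$, attained at $a=\lambda_ib/(c+\lambda_i^2)$. So (7) follows from (6).

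To pass to logarithms, let $d\mu=2(1+u)^{-3}du$ on $(0,\infty)$ and write $y=\min(u,b)$. Direct integration gives, for $0\le x\le b$,

$$\frac1{1+x}-\frac1{1+b}=\int(y-x)^+d\mu,\qquad\psi\Big(\frac1{1+b}\Big)=\int\frac{y^2}2\,d\mu. \tag{8}$$

We claim that $W_t\ge c\,\psi(1/R_t)$ at every active time. At time 0 both sides vanish. Let $i<t$ be consecutive active times, and put $a=R_i-1$ and $b=R_t-1$. If $a\ge b$ the claim passes from $i$ to $t$, because $W$ is non-decreasing. If $a<b$ then

$$\int_{\lambda_ia}^{\lambda_tb}(y-x)^+dx\ge\frac c2(y^2-a^2)^+ .$$

This is trivial for $y\le a$. For $y>a$, lower the upper limit to $\lambda_ty$ and apply (7) with $y$ in place of $b$. Integrating against $\mu$ and using (2) and (8), we obtain

$$W_t-W_i\ge c\,\psi(1/R_t)-c\,\psi(1/R_i),$$

which proves the claim. As in Proposition 2, monotonicity of the $\lambda_t$ ensures that $R^*$ is attained at an active time. Hence $W_d\ge c\,\psi(1/R^*)$, and (1) applies. □

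**Proposition 5.** *For each $d$ there are $c_d\in(1/4,1]$ and $0=\lambda_0<\dots<\lambda_d=1$ for which every relation in (6) is an equality. On every tree of depth $d$ we have $G\ge c_dH$, and on any given branching tree of depth $d$ no larger constant is valid. Moreover*
$$c_1=1,\qquad c_2=\tfrac34,\qquad c_3=\tfrac{16}{25},\qquad \lim_{d\to\infty}c_d=\tfrac14 .$$

*Proof.* For $1/4\le c\le1$ and $0\le\lambda\le1$ put

$$N_c(\lambda)=1-\sqrt{\Big(\frac c{c+\lambda^2}-c\Big)^+}.$$

This is jointly continuous, non-decreasing in $\lambda$, and equal to 1 for $\lambda$ near 1. The identity

$$(c+\lambda^2)\big(c+(1-\lambda)^2\big)-c=\big(c-\lambda(1-\lambda)\big)^2$$

shows that $N_c(\lambda)>\lambda$ when $c>1/4$ and $\lambda<1$. So for $c>1/4$ the iterates $\lambda_t=N_c^t(0)$ reach 1 in finitely many steps. For $c=1$ they do so in one step. For $c=1/4$ they never pass the fixed point $1/2$.

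Let $c_d$ be the least $c$ with $\lambda_d=1$. Then $c_d>1/4$ and $c_d\to1/4$. At $c=c_d$ none of the numbers $c/(c+\lambda_{t-1}^2)-c$ with $t\le d$ is negative, since otherwise $c$ could be lowered. Hence (6) holds with equality and $\lambda_{d-1}<1$. Proposition 4 now gives $G\ge c_dH$.

For sharpness, take any solution of these equalities with $c>1/4$ and $0=\lambda_0<\dots<\lambda_d=1$. Put

$$b_d=1,\qquad b_{t-1}=\frac{\lambda_{t-1}b_t}{c+\lambda_{t-1}^2},\qquad f_t=\lambda_tb_t .$$

Then $b_0=f_0=0$, and $f_{t-1}<b_{t-1}<b_t$ for $t\ge2$. For these $t$ choose $s_t\in(0,1)$ with $b_{t-1}=(1-s_t)f_{t-1}+s_tb_t$, and leave $s_1$ free. Then $E(f_J\mid J\ge t)=b_t$ for $t\ge1$.

Equality holds in (7) for $i=t-1$, $a=b_{t-1}$, $b=b_t$. Summing over $t\le J$ gives

$$\sum_{t=1}^Jb_t(f_t-f_{t-1})-\tfrac12f_J^2=\tfrac c2b_J^2 .$$

The sum on the left has expectation $Ef_J^2$. Hence $Ef_J^2=c\,Eb_J^2$.

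For small $\varepsilon>0$ form the path market with $m_t=1-\varepsilon f_t$ for $t\ge1$ and $m_0=1+\varepsilon s_1b_1/(1-s_1)$. Here $z_t=1-\varepsilon b_t$. By (4) and the bound $Eb_J^2\ge s_1b_1^2$,

$$\lim_{\varepsilon\to0}\frac GH=\frac{Ef_J^2+s_1^2b_1^2/(1-s_1)}{Eb_J^2}\le c+\frac{s_1}{1-s_1}.$$

Letting $s_1\to0$ shows that $c$ is the best constant, and in particular that $c=c_d$. For $d=1,2,3$ the equalities hold with the stated constants and with $(\lambda_1,\dots,\lambda_d)$ equal to $(1)$, $(\frac12,1)$ and $(\frac25,\frac35,1)$. □

## 5. Independent Pools

Throughout this section we assume that $R_1,\dots,R_d$ are independent. This models pools whose pricing errors are unrelated. The first step replaces the tree by a single function on $[0,1]$. We use the operator $A$ and its adjoint, given by

$$Am(u)=u\,m(u)+\int_u^1m,\qquad A^*g(u)=u\,g(u)+\int_0^ug .$$

Integrals without limits are over $[0,1]$.

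**Proposition 6.** *For independent pools there is a positive, non-increasing step function $m$ with $\int m\le1$ such that, with $Z=Am$,*

$$G\ge-\int\ln m,\qquad P\le-\int\ln Z,\qquad H\le\int\psi(Z).$$

*Proof.* Disjoint bets with a common expected return, staked in proportion to their probabilities, make up a bet on their union with the same expected return. We may therefore pass to the tree whose vertices at depth $t$ are the possible values of $(R_1,\dots,R_t)$. This preserves $P$ and $H$ and does not increase $G$.

On this tree we use the construction of [10]. With $1/0=\infty$, put $F_\alpha(z)=p_\alpha/z$ at a leaf, and otherwise

$$F_\alpha(z)=\sum_{\beta\in C(\alpha)}\min\big(F_\beta(z),T_\beta^{-1}\big).$$

These functions are continuous and non-increasing, and they tend to $0$ at infinity. Let $X_\alpha$ be the least $z\ge X_{\pi(\alpha)}$ with $F_\alpha(z)\le T_\alpha^{-1}$, and put $M=1/X$. If $X_\alpha>X_{\pi(\alpha)}$ then $F_\alpha(X_\alpha)=T_\alpha^{-1}$. Hence

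$$\min\big(F_\beta(z),T_\beta^{-1}\big)=F_\beta\big(\max(z,X_\beta)\big)\qquad\text{for }z\ge X_{\pi(\beta)},$$

and induction from the leaves gives

$$F_\alpha(z)=E\big(\min(1/z,M)\,1_{U_\alpha}\big)\qquad\text{for }z\ge X_\alpha. \tag{9}$$

In particular $EM=F_0(X_0)\le1$, so $X>0$. By (9) the plan costs $E(MX)=1$. Thus $G\ge-E\ln M$.

We now use independence. It implies that $F_\alpha(z)/p_\alpha$ depends only on $z$ and the depth $t$ of $\alpha$. Calling it $v_t(z)$, we have

$$v_{t-1}(z)=E\min\big(v_t(z),1/R_t\big)\le v_t(z).$$

Therefore $F_\alpha/p_\alpha\ge F_0$. For each $\alpha$ on the winning path, including the root,

$$\frac1{r_\alpha}\ge\frac{F_\alpha(X_\alpha)}{p_\alpha}\ge F_0(X_\alpha)\ge F_0(X),$$

so that $1\ge1/R^*\ge F_0(X)$.

Let $m$ be the non-increasing function on $[0,1]$ with the same distribution as $M$. By (9),

$$F_0\big(1/m(u)\big)=\int\min\big(m(u),m(w)\big)\,dw=Z(u).$$

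So $F_0(X)$ has the distribution of $Z$. The remaining claims follow because $-\ln$ and $\psi$ decrease on $(0,1]$. □

**Proposition 7.** *For any number of independent pools, $G\ge H$. The constant 1 is best possible.*

*Proof.* By Proposition 6, and since $\int m\le1$, it suffices to show that

$$\int\ln\frac Zm\ \ge\ \frac{\int Z}{\int m}-1. \tag{10}$$

Both sides are unchanged when $m$ is scaled, so assume $\int m=1$. Put

$$K(u)=\int_u^1m,\qquad n(u)=\frac1u\int_0^um .$$

Then $un+K=1$ and $um+K=Z$. For fixed $u$ the function $x\mapsto\ln(ux+K)-\ln x$ is convex on $x>0$. At $x=n$ it has value $-\ln n$ and slope $u-1/n$. Its value at $x=m$ therefore satisfies

$$\ln\frac Zm\ \ge\ -\ln n-\frac{m-n}n+u(m-n)\ =\ -\frac{d}{du}(u\ln n)+Z-1,$$

where we have used $un'=m-n$ almost everywhere. The function $u\ln n$ vanishes at both ends of $[0,1]$, so integration gives (10). Sharpness already holds for one pool, since $c_1=1$. □

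For the comparison with $P$, define

$$G_\omega=\omega\tan\omega+2\ln\cos\omega,\qquad P_\omega=G_\omega+1-\omega\cot\omega .$$

Both increase continuously from $0$ to $\infty$ as $\omega$ runs over $(0,\pi/2)$.

**Proposition 8.** *For any number of independent pools and every $\omega\in(0,\pi/2)$,*

$$G\ge G_\omega+(P-P_\omega)\sin^2\omega. \tag{11}$$

*In particular, if $P>0$ and $\omega$ is chosen so that $P_\omega=P$, then*
$$0\le P-G\le1-\omega\cot\omega<1 .$$
*For every $\omega$ there is a sequence of markets with independent pools for which $(P,G)\to(P_\omega,G_\omega)$.*

*Proof.* We first construct the extremal function. Put $k=\cot\omega$ and parametrise $[0,1]$ by

$$u=\cos^2\phi-k\sin\phi\cos\phi=\frac{\cos\phi\,\sin(\omega-\phi)}{\sin\omega},\qquad0\le\phi\le\omega .$$

Thus $u$ decreases from 1 to 0 as $\phi$ increases. Define functions of $u$ by

$$\bar m=\frac{e^{2(\phi-\omega)/k}}{\cos^2\omega},\qquad\bar Z=\bar m\cos^2\phi .$$

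We claim that

$$A\bar m=\bar Z,\qquad\sin^2\omega\;A^*(1/\bar Z)+\cos^2\omega=1/\bar m. \tag{12}$$

The first identity holds at $u=1$. Its differential is $u\,d\bar m=d\bar Z$, which follows from

$$d\ln\bar m=\frac2k\,d\phi,\qquad d\ln\bar Z=\Big(\frac2k-2\tan\phi\Big)d\phi .$$

The second holds at $u=0$. After multiplication by $\bar Z$, its differential is

$$\sin^2\omega\,\big(2\,du-u\,d\ln\bar Z\big)=-\frac2k\cos^2\phi\,d\phi .$$

This is true because $2\,du-u\,d\ln\bar Z=-2(k+1/k)\cos^2\phi\,d\phi$ and $\sin^2\omega=1/(1+k^2)$.

The first identity at $u=0$ gives $\int\bar m=1$. Integrating by parts, and using $\int_0^\omega u\,d\phi=\omega/2$, we also find

$$\begin{aligned}
-\int\ln\bar m&=\frac{2\omega}k+2\ln\cos\omega-\frac2k\int_0^\omega u\,d\phi=G_\omega,\\
\int\ln\frac{\bar m}{\bar Z}&=\int_0^\omega2u\tan\phi\,d\phi=1-\omega\cot\omega .
\end{aligned}$$

Hence $-\int\ln\bar Z=P_\omega$.

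Now take $m$ and $Z$ from Proposition 6 and write $m=\bar me^h$. For each $u$, the map $g\mapsto A(\bar mg)(u)/\bar Z(u)$ is integration against a probability measure. So Jensen's inequality gives

$$\ln\frac Z{\bar Z}\ge\frac{A(\bar mh)}{\bar Z},\qquad0\ge\ln\int m\ge\int\bar mh .$$

Integrate the first inequality, and add the two with weights $\sin^2\omega$ and $\cos^2\omega$. By (12),

$$\sin^2\omega\int\ln\frac Z{\bar Z}\ \ge\ \int\bar mh\,\big(\sin^2\omega\;A^*(1/\bar Z)+\cos^2\omega\big)=\int h .$$

The left side is at most $(P_\omega-P)\sin^2\omega$, and the right side is at least $G_\omega-G$. This proves (11).

For sharpness, let $B_1,\dots,B_d$ be independent events with $\Pr(B_t)=1/t$, and take the tree of their possible histories. The index $J$ of the last event to occur is uniform on $\{1,\dots,d\}$, since $\prod_{t=j+1}^d(1-1/t)=j/d$. Let $m_j$ be $\bar m(j/d)$, rescaled so that $M=m_J$ has mean 1. Put

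$$z_t=\frac1d\Big(t\,m_t+\sum_{j>t}m_j\Big).$$

This is the conditional mean of $M$ given any history to depth $t$ in which $B_t$ occurs. Choose the odds so that $R_t=1/z_t$ on $B_t$ and $R_t=0$ otherwise.

These $R_t$ are independent, and $M$ satisfies Proposition 1(a). Since $1=z_1\ge\dots\ge z_d$, we have $R^*=1/z_J$. As $d\to\infty$, convergence of Riemann sums gives $P\to P_\omega$ and $G\le-E\ln M\to G_\omega$. Together with (11) this shows that $G\to G_\omega$. □

For small $P$ the bound reads $G\ge(\frac32+o(1))P^2$. This is three times the best bound valid at all depths without independence.

## 6. Examples

### 6.1. Win and Exacta

In the three-runner example of [10, §6.3], $R^*$ takes the values $1,\ 1.2,\ 1.25,\ 1.5$ with probabilities $0.2,\ 0.3,\ 0.2,\ 0.3$. So $P\approx0.221$ and $H\approx0.031$, while the optimum found there is $G\approx0.068$.

The rule of Proposition 4 with fractions $(\frac12,1)$ guarantees $0.023$ and earns $0.034$. The rule of Proposition 2 with $\nu=0.6$ has $(\theta_0,\theta_1,\theta_2)\approx(0.743,0.792,1)$. It guarantees $0.048$ and earns $0.050$.

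### 6.2. The gain from combining pools

One motive given in [10] is that markets offer more in combination than separately. We can now say how much more. Let $g_t$ be the optimal growth rate using only cash and pool $t$.

**Proposition 9.** *On every tree,*
$$G-1+e^{-G}\le g_1+\dots+g_d .$$
*In particular $G<1+\sum g_t$. For each value $G>0$ the first inequality is sharp as $d\to\infty$.*

*Proof.* A single pool is a tree of depth 1, so $g_t\ge E\psi(1/\max(1,R_t))$ by Proposition 5. Summing gives $\sum g_t\ge H$. The function $x\mapsto\psi(e^{-x})=x-1+e^{-x}$ is convex and increasing for $x\ge0$. Hence $H\ge\psi(e^{-P})\ge\psi(e^{-G})$.

For sharpness take the uniform $d$-ary tree of depth $d$. Give expected return $e^\gamma$ to the depth-$t$ vertices in the $t$-th branch from the root, for each $t$, and offer no other bets. These bets partition the outcomes, so $G=\gamma$. For pool $t$ alone, apply Proposition 1(a) with $M=e^{-\gamma}$ on the $t$-th branch and $M=1+(1-e^{-\gamma})/(d-1)$ elsewhere. This gives

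$$\sum_tg_t\le\gamma-(d-1)\ln\Big(1+\frac{1-e^{-\gamma}}{d-1}\Big)\longrightarrow\gamma-1+e^{-\gamma}.\qquad\square$$

### 6.3. Bets without a tree structure

The lower bounds do not extend to arbitrary families of bets. Take $n+1$ equally likely outcomes $0,\dots,n$. Besides cash, offer a bet on each pair $\{0,i\}$ with expected return $4n/(3n+1)$.

The proof of Proposition 1(a) makes no use of the tree. Apply it with $M=1/2$ at outcome $0$ and $M=1+1/(2n)$ elsewhere. This gives $G\le(\ln2)/(n+1)\to0$, although $P\to\ln(4/3)$ and $H\to\psi(3/4)>0$.
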